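# Deterministic Vector Summarization on Many Machines: The Tradeoff Between Rounds and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Every set of vectors has a weighted subset of $O(N)$ vectors whose mean approximates the true mean, with squared error at most a $1/N$ fraction of the variance. We determine how much communication a deterministic protocol needs to find such a coreset when the vectors are spread over $M$ machines. The answer is tight up to logarithmic factors for every number $r$ of rounds and every sparsity, once the dimension exceeds a polynomial in $N$ and $\log M$. For dense inputs it is

$$M+N+\min(M,N)\cdot\max(M,N)^{1/r}$$

vectors. For sufficiently sparse inputs, no number of rounds improves on collecting one coreset from each machine. The lower bound is unconditional and allows arbitrary messages. It shows that the method of conditional expectations is an optimal way to derandomize sampling for this task. We give applications to parallel streams, network graphs and approximations of set systems.

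## 1 Introduction

The records of a social or mobile network are rarely collected in one place. Suppose that each record is a vector in $\mathbb R^d$ with at most $s$ non-zero entries, and that the records sit on $M$ machines. A server wants a few actual records whose weighted mean represents all of them.

Feldman, Ozer and Rus [FOR17] gave a deterministic algorithm that selects $O(N)$ vectors and has squared error at most $\mathrm{var}/N$. They insisted on determinism because a system that runs indefinitely will eventually meet any failure that has a fixed probability. For distributed data they collect one coreset from each machine, which moves about $MN$ vectors.

Random sampling moves only about $N$ vectors, because the errors of different machines cancel. The errors of deterministic machines may all point the same way. We ask how much the machines must communicate, and in how many rounds, to guarantee cancellation.

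**Theoretical Contribution:** Put $m=\min(M,N)$, $d'=\min(d,Ns)$, and

$$T_r=Md'+Ns+(MNs)^{1/r}\,(md')^{1-1/r}. \tag{1}$$

Theorem 1 gives a deterministic $r$-round protocol that sends $O(rT_r)$ words. Theorem 2 shows that, in high dimension, every deterministic $r$-round protocol sends $\Omega(T_r/r)$ bits. The main cases are as follows.

| Setting | Communication, up to logarithmic factors |
|---|---|
| one round | $MNs$ |
| $d\ge Ns$, any number of rounds | $MNs$ |
| dense vectors, $M\le N$ | $d\,(MN^{1/r}+N)$ |
| dense vectors, $M\ge N$ | $d\,(NM^{1/r}+M)$ |
| at least $\log_2 N$ rounds | $Md'+Ns$ |

For example, take $M=N$ and dense vectors. One round needs about $N^2$ vectors, two rounds need $N^{3/2}$, and three need $N^{4/3}$.

### 1.1 Solution Overview

**The protocol:** Each machine arranges a local coreset in a tree of depth $r$. The server moves weighted tokens down these trees, one level per round. It sees only the means and variances of the children of occupied nodes, and it chooses the moves so that their errors cancel.

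**Aligning the errors:** For the lower bound, an adversary keeps for each machine a dense set of inputs that agree with its messages. We summarize what the messages revealed by a non-negative *loss vector* $q$, with one entry per input vector. Its squared norm is controlled by the number of bits sent. Given a random direction, the adversary can give the machine's vectors any prescribed small correlations with that direction, up to an entrywise loss of $q$. One direction works for all machines at once.

**Paying one round ahead:** The loss is real, since a vector that was already described cannot be changed. The adversary therefore uses a fresh block of coordinates in each round. In block $t$ it prescribes a multiple of the loss that it will suffer in block $t+1$. When the blocks are weighted geometrically, the losses cancel in a telescoping sum. What remains is a common bias on the vectors that the server knows.

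### 1.2 Related Work

The existence of these coresets is Maurey's lemma [Pis81]. Deterministic constructions use the Frank–Wolfe method [Cla10, FOR17] or greedy vector balancing [KL19]; see the survey [MJF21]. Randomized distributed coresets have been studied extensively, for example in [BEL13, CWWZ26].

Two works are closest to ours. Bellet et al. [BLG+15] give a deterministic distributed Frank–Wolfe algorithm for a more general problem. It uses $O(N)$ rounds and $O(MNd)$ words on a star network. They also prove a two-machine lower bound of order $Nd$, and our Lemma 3 adapts their argument. Huang and Yi [HY14] study distributed approximations of range spaces. For the geometric range spaces that they treat, combining local summaries is nearly optimal among deterministic protocols. Neither work gives a tradeoff between rounds and communication. Lower bounds for distributed mean estimation, in the spirit of our Lemma 2, appear in [AK21].

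Our protocol uses the method of conditional expectations, a standard tool in distributed derandomization [CPS17]. Lemma 4 uses Marton's sequential coupling [Mar86, Mar96]. Maintaining a dense set of consistent inputs is a standard adversary strategy, as in [RM99]. To our knowledge, the tradeoff (1) and the telescoping adversary are new.

## 2 Problem Statement

Let $M,N,r$ and $s\le d$ be positive integers. Machine $i$ holds a list $P_i$, possibly empty, of vectors in $\mathbb R^d$ with at most $s$ non-zero entries each. Let $P$ be the concatenation of these lists and let $n=|P|\ge1$. Define

$$\bar p=\frac1n\sum_{p\in P}p,\qquad \mathrm{var}=\frac1n\sum_{p\in P}\|p-\bar p\|^2 .$$

Norms are Euclidean unless marked otherwise.

**Distributed computation.** In each round, all machines simultaneously send a binary message to the server. A message depends only on the sender's input and on the messages of earlier rounds. As usual, messages are self-delimiting: given the earlier rounds, the possible messages of a machine form a prefix-free set. This set may consist of the empty string alone. The *cost* is the worst-case total length of the messages.

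The lower bound lets every machine read all earlier messages for free, so it also covers communication between machines. Our protocol needs only short requests from the server, and we count them.

**Problem 1.** *After $r$ rounds, the server must output vectors of $P$ and non-negative weights that sum to one, such that their weighted mean $\hat p$ satisfies $\|\bar p-\hat p\|^2\le \mathrm{var}/N$.*

The output consists of the vectors themselves and is a function of the messages.

## 3 New Coreset Algorithms

Let $k=\lceil N/m\rceil$, and let $G$ be the power of two in $[m,2m)$. Then $N\le Gk\le4N$. Fix positive integers $B_1,\dots,B_r$ with product $G$. We choose them in Section 4.

### 3.1 Distributed Data

**Overview.** Each non-empty machine calls Algorithm 2 to form $G$ *bundles*, each a multiset of $k$ of its vectors. The bundles are the leaves of a tree in which every node at depth $t-1$ has $B_t$ children.

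For a leaf $x$, let $y(x)$ be the mean of its bundle. For any node $x$, let $y(x)$ and $V(x)$ be the mean and the variance of the values $y$ at the leaves below $x$. A machine *describes* an inner node by sending $y(x)$ and $V(x)$. It describes a leaf by sending its $k$ vectors.

> **Algorithm 1: Distributed-Coreset**
>
> 1. In round 1, each machine sends $|P_i|$ and describes the children of its root. Put $u_i=|P_i|/n$ and $e=0$.
> 2. The server creates tokens. Token $j$ has a weight $\omega_j$ and a distribution $\pi_j$ on nodes of depth one.
>    - If $M\le N$, machine $i$ gets $\lceil u_iM\rceil$ tokens that share the weight $u_i$ equally. For these tokens, $\pi_j$ is uniform on the children of root $i$.
>    - If $M>N$, there are $N$ tokens of weight $1/N$. Each $\pi_j$ picks machine $i$ with probability $u_i$, and then a uniform child of its root.
> 3. For $t=1,\dots,r$:
>    - If $t>1$, the server requests the children of the occupied nodes, and the machines describe them in round $t$. Let $\pi_j$ be uniform on the children of the node $x_j$ that holds token $j$.
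>    - For each token $j$ in turn, put $\bar y=\mathbb E_{x\sim\pi_j}y(x)$. Move the token to the node $x_j$ in the support of $\pi_j$ that minimizes $\|e+\omega_j(y(x)-\bar y)\|^2+\omega_j^2V(x)$. Add $\omega_j(y(x_j)-\bar y)$ to $e$.
> 4. For each token $j$, output the vectors of bundle $x_j$, each with weight $\omega_j/k$.

There are at most $2m$ tokens. Their weights sum to one, and each is at most $1/m$.

### 3.2 Off-line data reduction

**Overview of Algorithm 2:** The algorithm keeps every bundle close to the local mean, and keeps their union closer still. The vector $e_a$ records the error of bundle $a$, and $e_0$ records the error of the union.

> **Algorithm 2: Bundles$(P_i,G,k)$**
>
> 1. Let $\mu_i$ be the mean of $P_i$. Set $e_0=e_1=\dots=e_G=0$.
> 2. For $a=1,\dots,G$, repeat the following $k$ times. Choose $p\in P_i$ that minimizes $\|e_0+p-\mu_i\|^2+\|e_a+p-\mu_i\|^2$. Put a copy of $p$ in bundle $a$, and add $p-\mu_i$ to both $e_0$ and $e_a$.

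## 4 Correctness

**Theorem 1 (Upper bound).** *Problem 1 has a deterministic polynomial-time protocol with $r$ rounds that outputs $O(N)$ vectors and sends $O(rT_r)$ words. If the entries are in $\{0,\pm1\}$, words of $O(\log(2ndN))$ bits suffice.*

*Proof.* We show that Algorithm 1 has squared error at most $12\,\mathrm{var}/N$. Running it with $12N$ in place of $N$ then proves the theorem, since $T_r$ changes by a constant factor. The algorithm outputs at most $2mk\le4N$ vectors.

**Bound on the local error.** Let $v_i$ be the variance of $P_i$, so that $\mathrm{var}=\sum_iu_i(v_i+\|\mu_i-\bar p\|^2)$. Let $\nu_i$ be the value $y$ at root $i$, and let $\nu=\sum_iu_i\nu_i$.

In a step of Algorithm 2, a uniformly random $p$ would increase $\sum_{a=0}^G\|e_a\|^2$ by $2v_i$ in expectation. The greedy choice does no worse, so the final sum is at most $2Gkv_i$. Therefore

$$\|\nu_i-\mu_i\|^2\le\frac{2v_i}{Gk},\qquad \frac1G\sum_{\text{leaves }x}\|y(x)-\mu_i\|^2\le\frac{2v_i}{k}. \tag{2}$$

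By convexity, $\|\nu-\bar p\|^2\le2\,\mathrm{var}/N$.

**Bound on the error of the tokens.** After each round, $e=\sum_j\omega_jy(x_j)-\nu$. Let $\Phi_t$ be the value of $\|e\|^2+\sum_j\omega_j^2V(x_j)$ after round $t$.

The quantity minimized in Step 3 has expectation $\|e\|^2+\omega_j^2\sigma_j^2$ under $\pi_j$, where

$$\sigma_j^2=\mathbb E_{\pi_j}\|y(x)-\bar y\|^2+\mathbb E_{\pi_j}V(x).$$

By the law of total variance, $\sigma_j^2$ is the variance of $y$ at a uniform leaf below a $\pi_j$-random node. For $t>1$ this is the value of $V$ at the token's previous node. Hence $\Phi_t\le\Phi_{t-1}$ for $t>1$. Also $\Phi_1\le\sum_j\omega_j^2\sigma_j^2$, with the values $\sigma_j$ of round 1.

If $M\le N$, then (2) gives

$$\Phi_1\le\frac1M\sum_iu_i\frac{2v_i}{k}\le\frac{2\,\mathrm{var}}N .$$

If $M>N$, then $k=1$, and (2) gives

$$\Phi_1\le\frac1N\sum_iu_i\big(4v_i+2\|\mu_i-\bar p\|^2\big)\le\frac{4\,\mathrm{var}}N .$$

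Since $\Phi_r=\|\hat p-\nu\|^2$, we obtain $\|\hat p-\bar p\|^2\le(2+\sqrt2)^2\,\mathrm{var}/N\le12\,\mathrm{var}/N$.

**Bound on the communication.** If $r=1$, the machines send $MGk=O(MN)$ vectors, which is $O(T_1)$ words.

Let $r\ge2$. Each $y(x)$ averages at most $4N$ input vectors, so it has at most $4d'$ non-zero entries. Round 1 costs $O(MB_1d')$ words, a round $1<t<r$ costs $O(mB_td')$, and round $r$ costs $O(NB_rs)$. Requests add $O(m)$ words per round. Put

$$B_1^*=\frac{T_r}{Md'},\qquad B_t^*=\frac{T_r}{md'}\quad(1<t<r),\qquad B_r^*=\frac{T_r}{Ns}.$$

By (1), each of these numbers is at least one, and their product is at least $m$. Round them up to powers of two, and then lower the exponents until the product is $G$. This gives $B_t\le2B_t^*$, so each round costs $O(T_r)$ words.

For entries in $\{0,\pm1\}$, the values $y(x)$ and $V(x)$ have known denominators, and their numerators are polynomial in $d$ and $N$. ∎

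## 5 Optimality

**Theorem 2 (Lower bound).** *There are absolute constants $C,c>0$ with the following property. Let $N\ge C$, and suppose that $d\ge Ns$ or $s\ge CrN^2\log(MN)$. Consider inputs in which each machine holds at most $N$ vectors of $\{0,\pm1\}^d$, each with at most $s$ non-zero entries. Suppose that on all such inputs a deterministic $r$-round protocol outputs input vectors, with non-negative weights that sum to one, such that*

$$\|\bar p-\hat p\|^2\le s/N. \tag{3}$$

*Then its cost on these inputs is at least $cT_r/r$ bits.*

These inputs have $\mathrm{var}\le s$, so the theorem applies to Problem 1. It does not restrict the size of the output. If $d\ge CrN^3\log(MN)$, then one of its two conditions holds for every $s$.

Fix such a protocol and let $K$ be its cost. We take $C$ sufficiently large throughout. The *density* of a subset of a finite set is its probability under the uniform distribution. We use three standard facts.

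**(F1)** There are at most $2^K$ transcripts, and the inputs with a given transcript form a product set over the machines. By Kraft's inequality, if a set of inputs of one machine is split according to its next message, then some message $\tau$ takes at least a $2^{-|\tau|}$ fraction of the set.

**(F2)** (Hoeffding.) An average of $a$ independent variables in $[-1,1]$ differs from its mean by more than $\lambda$ with probability at most $2e^{-a\lambda^2/2}$.

**(F3)** (Bounded differences [McD89].) Let $A$ have density $\alpha>0$ in a product of $a$ finite sets, and let $z$ be uniform. The Hamming distance satisfies

$$\mathbb E\,\mathrm{dist}(z,A)\le\sqrt{(a/2)\ln(1/\alpha)},\qquad \Pr[\mathrm{dist}(z,A)>\lambda]\le e^{-\lambda^2/a}/\alpha .$$

Put $D=\min(\lfloor d/s\rfloor,\lfloor N/16\rfloor)$. Then $d'/32\le Ds\le d$.

### 5.1 Bounds that hold for any number of rounds

**Lemma 1 (Known rows).** *Let $\Sigma$ be a finite set with $|\Sigma|\ge N^4$, and let $A\subseteq\Sigma^N$ have density $e^{-h}$. Call an element of $\Sigma$ known if it occurs in every member of $A$. Then some member of $A$ has known elements in at most $2h/\ln|\Sigma|$ positions.*

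*Proof.* There are at most $N$ known elements. If every member has them in at least $a$ positions, then $e^{-h}\le\binom Na(N/|\Sigma|)^a\le|\Sigma|^{-a/2}$. ∎

**Lemma 2.** $K\ge MDs/32$.

*Proof.* Give machine $i$ the $D$ vectors obtained by cutting some $y_i\in\{\pm1\}^{Ds}$ into pieces with disjoint supports of size $s$. Then $\bar p=\sum_iy_i/(MD)$. By (F1), some transcript is shared by a product $\prod_iA_i$ of density at least $2^{-K}$.

Suppose that $K<MDs/32$. For uniform $z\in\{\pm1\}^{Ds}$, (F3) and concavity give

$$\mathbb E\,\frac1M\sum_i\mathrm{dist}(z,A_i)\le\sqrt{\frac{DsK}{2M}}\le\frac{Ds}8 .$$

So for some $z$, the average over $i$ of $\mathrm{dist}(z,A_i)+\mathrm{dist}(-z,A_i)$ is at most $Ds/4$. Choose $y_i^\pm\in A_i$ nearest to $\pm z$. The two resulting means satisfy $\langle z,\bar p^+-\bar p^-\rangle\ge s$. Their distance is therefore at least $\sqrt{s/D}\ge4\sqrt{s/N}$. Both inputs have the same output, which contradicts (3). ∎

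If $d\ge Ns$, then $T_r\le3Md'$, and Lemma 2 proves the theorem. From now on assume that $s\ge CrN^2\log(MN)$.

**Lemma 3.** $K\ge Ns/6-1$.

*Proof.* Give one machine $N$ vectors of $\{\pm1\}^s$, and leave the others empty. By (F2), at least half of these inputs have all pairwise inner products at most $s/(2N)$ in absolute value. Their Gram matrices have least eigenvalue at least $s/2$. On such an input, an output supported on $a$ vectors has squared error at least $\frac s2(\frac1a-\frac1N)$. So (3) forces $a\ge N/3$.

Among these inputs, a set of density at least $2^{-K-1}$ shares a transcript. Its output vectors are known in the sense of Lemma 1. That lemma gives $N/3\le2(K+1)/s$. ∎

It remains to obtain the last term of (1). That term is at most $Md'N^{1/r}$, so by Lemma 2 we may assume that $r\le\log_2N$.

### 5.2 Tilting a dense set

Define

$$\ell=\Big\lfloor\frac s{2r+2}\Big\rfloor\ge\frac s{8r},\qquad \delta=\frac1{\sqrt N},\qquad Q=\Big\{0,\tfrac2\ell,\tfrac4\ell,\dots,2\Big\}^N,\qquad L=|Q|=(\ell+1)^N .$$

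Since $\ell\ge(C/8)N^2\log(MN)$, we have

$$16MNL^2\le e^{\ell/(16N)},\qquad 12(r+1)+4N\le\ell,\qquad N^4\le2^\ell. \tag{4}$$

Let $\Lambda$ consist of the $2D$ signed standard basis vectors of $\mathbb R^D$. A *block* is a member of $\Omega=\Lambda^{N\times\ell}$. Each of its $N$ rows is a vector in $\mathbb R^{D\ell}$ with $\ell$ non-zero entries. A *direction* is a tuple $Z=(Z_1,\dots,Z_\ell)$ with $Z_a\in\{\pm1\}^D$.

For blocks $X,U$ and a direction $Z$, define two vectors in $\mathbb R^N$ by

$$f(X,Z)_j=\frac1\ell\sum_{a=1}^\ell\langle X_{ja},Z_a\rangle,\qquad \rho(X,U)_j=\frac2\ell\,\big|\{a:X_{ja}\ne U_{ja}\}\big| .$$

Inequalities and absolute values of vectors are entrywise, and a scalar added to a vector is added to each entry. Then $\rho(X,U)\in Q$, and

$$|f(X,Z)-f(U,Z)|\le\rho(X,U). \tag{5}$$

**Lemma 4 (Loss vector).** *Let $\mathcal X\subseteq\Omega$ have density $e^{-h}$. There is $q\in Q$ with $\|q\|^2\le(8h+4N)/\ell$ such that the set*

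$$\{U\in\Omega:\ \rho(X,U)\le q\text{ for some }X\in\mathcal X\}$$

*has density at least $1/(2L)$.*

*Proof.* Let $X$ be uniform in $\mathcal X$, and order its $N\ell$ entries. Let $\Delta_{ja}$ be the total variation distance between the uniform law on $\Lambda$ and the law of $X_{ja}$ given the earlier entries of $X$. Pinsker's inequality and the chain rule for relative entropy give

$$\sum_{j,a}\mathbb E\,\Delta_{ja}^2\le h/2 .$$

Generate $X$ and $U$ together, entry by entry, using a maximal coupling of these two laws. Then $U$ is uniform in $\Omega$. Given the past, $X_{ja}\ne U_{ja}$ has probability $\Delta_{ja}$.

The number of disagreements in row $j$ is $\sum_a\Delta_{ja}$ plus a sum of $\ell$ martingale differences, each of variance at most $1/4$. Its expected square is thus at most $2\ell\sum_a\mathbb E\Delta_{ja}^2+\ell/2$. Summing over $j$ gives

$$\mathbb E\|\rho(X,U)\|^2\le(4h+2N)/\ell .$$

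By Markov's inequality, $\|\rho(X,U)\|^2\le(8h+4N)/\ell$ with probability at least $1/2$. Since $\rho$ takes at most $L$ values, one value $q$ that obeys this bound has probability at least $1/(2L)$. ∎

**Lemma 5 (Tilting).** *Let $W\subseteq\Omega$ have density at least $1/(4L^2)$, and let $g\in\mathbb R^N$ satisfy*

$$\|g\|_\infty^2+\|g\|^2/D\le1/32. \tag{6}$$

*For all but a $1/(2M)$ fraction of directions $Z$, some $U\in W$ satisfies $\|f(U,Z)-g\|_\infty\le\delta$.*

*Proof.* We couple a uniform block with a uniform direction so that $f$ has mean $g$, and then apply concentration.

*One sign.* For every vector $v$ with $\|v\|\le1/2$, a uniform sign vector $\xi$ of the same length can be coupled with a uniform sign $\zeta$ so that $\mathbb E[\zeta\xi]=v$. Indeed, the attainable expectations form a compact convex set. For any $w$, take $\zeta=\mathrm{sign}\langle w,\xi\rangle$, with ties broken by a fair coin. Khintchine's inequality gives

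$$\langle w,\mathbb E[\zeta\xi]\rangle=\mathbb E|\langle w,\xi\rangle|\ge\|w\|/\sqrt3 .$$

By separation, the set contains the ball of radius $1/\sqrt3$.

*One column.* A uniform element of $\Lambda$ consists of a uniform position in $\{1,\dots,D\}$ and a uniform sign. Draw independent positions $b_1,\dots,b_N$ for the entries of column $a$. Call a position $b$ *light* if $\sum_{j:b_j=b}g_j^2\le1/16$. Let $\alpha_j$ be the probability that $b_j$ is light. The sum at position $b_j$ has expectation at most $g_j^2+\|g\|^2/D\le1/32$, so $\alpha_j\ge1/2$.

Now treat the $D$ positions independently. At a light position $b$, couple the signs of the entries placed there with coordinate $b$ of $Z_a$, using $v=(g_j/\alpha_j)_{j:b_j=b}$. This vector has norm at most $1/2$. At every other position, draw all signs independently.

The resulting column of $U$ is uniform in $\Lambda^N$, and $Z_a$ is uniform. Moreover, $\mathbb E\langle U_{ja},Z_a\rangle=\alpha_j\cdot g_j/\alpha_j=g_j$.

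*All columns.* Repeat this independently for the $\ell$ columns. By (F2) and (4),

$$\Pr\big[\|f(U,Z)-g\|_\infty>\delta/2\big]\le2Ne^{-\ell/(8N)}\le\frac1{8L^2}.$$

Let $\mathcal Z$ be the set of directions for which some $U\in W$ has $\|f(U,Z)-g\|_\infty\le\delta/2$. Since both marginals are uniform, $\mathcal Z$ has density at least $1/(8L^2)$.

Changing at most $\delta\ell/4$ of the $\ell$ components of $Z$ changes each entry of $f$ by at most $\delta/2$. So every direction within this Hamming distance of $\mathcal Z$ satisfies the conclusion. By (F3) and (4), the other directions have density at most $8L^2e^{-\ell/(16N)}\le1/(2M)$. ∎

### 5.3 The adversary

**Inputs.** Put $s_0=s-(r+1)\ell\ge s/2$. The input of a machine is given by a *tag* in $\{\pm1\}^{s_0}$ and blocks $X^1,\dots,X^{r+1}$. Its $j$th vector is the tag followed by row $j$ of each block. These $N$ vectors have $s$ non-zero entries and use at most $Ds\le d$ coordinates.

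By (F2), there are tags $a_0,\dots,a_M$ with $|\langle a_i,a_{i'}\rangle|\le s_0/N$ for all $i\ne i'$.

**Budgets.** Define

$$\beta_1=\frac{100K}M,\qquad \beta_t=\frac{100K}m\quad(t\ge2),\qquad R_t=20\sqrt{1+\frac{\beta_t}{\ell D}} .$$

Call a machine *loud* if its first message is longer than $\beta_1$ on some input of the above form. A first message depends only on the sender's input, so all loud machines can be made to send long messages together. Hence at most $M/100$ machines are loud.

Loud machines receive the tag $a_0$ and arbitrary blocks, and are *frozen* from the start. Every other machine $i$ receives the tag $a_i$ and starts *active*.

**The loss of a set of completions.** Let $A\subseteq\Omega^{j}$ have density $\alpha>0$. We associate with it a vector $q(A)\in Q$.

- If $j\ge2$, let $A_X=\{Y\in\Omega^{j-1}:(X,Y)\in A\}$. Let $\mathcal X(A)$ be the set of blocks $X$ for which $A_X$ has density at least $\alpha/2$. By averaging, $\mathcal X(A)$ has density at least $\alpha/2$. Let $q(A)$ be given by Lemma 4 for $\mathcal X(A)$. When $A=\Omega^j$, choose $q(A)=0$.
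- If $j=1$, apply Lemma 1 with $\Sigma=\Lambda^\ell$ to select a member $X^*(A)$. Let $q(A)$ equal $2$ at the known rows of this member and $0$ elsewhere.

In both cases,

$$\|q(A)\|^2\le\frac{12\ln(2/\alpha)+4N}{\ell}. \tag{7}$$

**Invariant.** After round $t$, we have fixed all messages of rounds $1,\dots,t$, directions $Z^1,\dots,Z^t$, and the first $t$ blocks of every machine. Each machine also has a vector $q^t\in Q$. We omit the machine's index.

- A frozen machine has its entire input fixed, consistently with its messages. It has $q^t=0$.
- An active machine has sent $b\le\beta_t$ bits in total. It has a set $A\subseteq\Omega^{r+1-t}$ of density at least $2^{-b-t}$, every member of which completes its input consistently with its messages. It has $q^t=q(A)$.

For $t=0$ take $b=\beta_0=0$ and $A=\Omega^{r+1}$. Thus $q^0=0$ for every machine.

**Round $t$.** Consider an active machine with set $A$ and bit count $b$. By Lemma 4, for at least a $1/(2L)$ fraction of blocks $U$ we can choose $X(U)\in\mathcal X(A)$ with

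$$\rho(X(U),U)\le q^{t-1}.$$

For each such $U$, split $A_{X(U)}$ according to the machine's message in round $t$. This is well defined because all earlier messages are fixed. By (F1), we can choose a message $\tau(U)$ whose class $A(U)$ has density at least

$$2^{-|\tau(U)|}\cdot\tfrac12\cdot2^{-b-(t-1)}=2^{-(b+|\tau(U)|)-t}.$$

Give $U$ the label "stop" if $b+|\tau(U)|>\beta_t$, and the label $q(A(U))$ otherwise. There are at most $L+1$ labels. Let $W$ be the set of blocks with the most frequent label. Its density is at least $1/(4L^2)$. Define $q^t$ to be this label, or $0$ if the label is "stop".

We now know the next loss $q^t$, although neither block $t$ nor the direction has been chosen. By (4) and (7), $\|q^t\|^2\le1+12\beta_t/\ell$. Also $\|q^t\|_\infty\le2$. Hence $g=q^t/R_t$ satisfies (6), because

$$\|g\|_\infty^2+\frac{\|g\|^2}D\le\frac{5+12\beta_t/(\ell D)}{400\,(1+\beta_t/(\ell D))}\le\frac1{32}.$$

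Do this for every active machine, and then draw one uniform direction $Z^t$. By Lemma 5, each active machine has some $U\in W$ with $\|f(U,Z^t)-g\|_\infty\le\delta$, except with probability at most $1/(2M)$. By (F2) and (4), each frozen machine has $\|f(X^t,Z^t)\|_\infty\le\delta$, except with probability at most $1/(2M)$. Fix a direction that works for all machines.

Each active machine takes such a block $U$. It sets $X^t=X(U)$, sends $\tau(U)$, and replaces $A$ by $A(U)$. If the label is "stop", it takes any member of $A(U)$ as its remaining blocks and becomes frozen. Machines that were already frozen send what the protocol dictates.

The invariant is preserved. By (5), every machine satisfies

$$\Big|f(X^t,Z^t)-\frac{q^t}{R_t}\Big|\le q^{t-1}+\delta. \tag{8}$$

After round $r$, each active machine takes $X^{r+1}=X^*(A)$. The input is now complete. By induction on the rounds, the protocol produces the constructed transcript on this input.

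### 5.4 The error of the output

Assign each output vector to one input vector that equals it. Let $w_i$ be the total output weight assigned to machine $i$.

**Output vectors of active machines are known.** Suppose that vector $j$ of an active machine $i$ has positive weight. Replace this machine's last block by any member of its set $A$. The transcript and the output do not change, so the output vector must still be an input vector. Only machine $i$ carries the tag $a_i$. Hence row $j$ of $X^*(A)$ occurs in every member of $A$, and

$$q^r_j=2. \tag{9}$$

**Bound on the weight of frozen machines.** No active machine stops in round 1, since it is not loud. A machine that stops later sends more than $100K/m$ bits, so at most $m/100$ machines stop. Thus at most $M/50$ machines are frozen, and they carry $H\le1+N/100\le N/50$ distinct tags.

Let $a$ be the sum of these $H$ tags, so $\|a\|^2\le2Hs_0$. For each machine, $\langle a,\text{its tag}\rangle/s_0$ is within $H/N$ of $1$ if the machine is frozen, and within $H/N$ of $0$ otherwise. Take the inner product of $a$ with the tag coordinates of $\hat p-\bar p$. Using (3) and $\sum_i|w_i-1/M|\le2$, we get

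$$\sum_{i\text{ frozen}}\Big(w_i-\frac1M\Big)\le\frac{2H}N+\frac{\|a\|\sqrt{s/N}}{s_0}\le\frac{2H}N+2\sqrt{\frac HN}.$$

The frozen machines therefore have weight at most $3/50+2/\sqrt{50}<1/2$.

**The telescoping sum.** Put $\theta_1=1$ and $\theta_{t+1}=\theta_t/R_t$. Since $R_t\ge20$, we have $\sum_t\theta_t\le2$. Let $z\in\mathbb R^d$ equal $\theta_tZ^t$ on the coordinates of block $t$ for $t\le r$, and zero elsewhere. Then $\|z\|^2\le2\ell D$.

For a given machine let $F=\sum_{t=1}^r\theta_tf(X^t,Z^t)$. The inner product of $z$ with its $j$th vector is $\ell F_j$. By (8) and $q^0=0$,

$$F\ \ge\ \sum_{t=1}^r\big(\theta_{t+1}q^t-\theta_tq^{t-1}\big)-2\delta\ =\ \theta_{r+1}q^r-2\delta .$$

Every entry of $q^r$ is non-negative. By (9), it equals $2$ on at least half of the output weight. Therefore

$$\frac{\langle z,\hat p\rangle}\ell\ge\theta_{r+1}-2\delta. \tag{10}$$

**Bound on the true mean.** The other side of (8) gives $F\le2\sum_{t=1}^r\theta_t\,q^t/R_t+2\delta$. By (6), the average entry of $q^t/R_t$ is at most $\sqrt{D/(32N)}$. Averaging over all input vectors yields

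$$\frac{\langle z,\bar p\rangle}\ell\le\sqrt{D/N}+2\delta. \tag{11}$$

**Bound on the cost.** By (3) and $s\le8r\ell$,

$$\frac{\langle z,\hat p-\bar p\rangle}\ell\le\sqrt{\frac{2Ds}{\ell N}}\le4\sqrt{\frac{rD}N}.$$

Together with (10) and (11), this gives $\theta_{r+1}\le9\sqrt{rD/N}$. Equivalently,

$$\prod_{t=1}^rR_t^2\ge\frac N{81rD}.$$

Lemma 2 implies $\beta_t\ge\ell D$, so $R_t^2\le800\beta_t/(\ell D)$. Substituting the budgets gives

$$\Big(\frac{80000\,K}{\ell D}\Big)^r\ge\frac{MN\,m^{r-1}}{81rD}.$$

Finally, use $(81r)^{1/r}\le81$, $\ell\ge s/(8r)$ and $Ds\ge d'/32$. We obtain

$$K=\Omega\Big(\ell\,(MN)^{1/r}(mD)^{1-1/r}\Big)=\Omega\Big(\frac1r\,(MNs)^{1/r}(md')^{1-1/r}\Big).$$

With Lemmas 2 and 3, this proves Theorem 2. ∎

## 6 Applications

Throughout this section, the parameters satisfy the hypotheses of Theorem 2.

**Application to parallel streams:** It was suggested in [FOR17] that splitting a stream among $M$ independent machines divides the memory of each machine by $M$. For deterministic algorithms, this saving stops at about $N$ vectors per machine. Sending the memory states to the server is a one-round protocol, so a common bound on the machines' memory must be $\Omega(Ns)$ bits. The inputs in Lemma 2 and Section 5.3 give all machines equally many vectors. The bound therefore holds when the stream is dealt out in round-robin order.

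**Application to network graphs:** Theorem 2 also holds for $0/1$ adjacency rows with at most $s$ ones, whose mean is the normalized in-degree vector. To see this, replace each signed coordinate by its positive and negative parts. This doubles $d$ and preserves $s$. The linear map back has norm $\sqrt2$, so $N$ changes by a factor of two. When $d\ge Ns$, collecting local coresets as in [FOR17] is therefore optimal up to logarithmic factors, however many rounds are allowed.

**Application to derandomization:** Sampling solves Problem 1 with constant probability in two rounds and $O(M+Ns)$ words. The machines report their sizes, and the server requests $O(N)$ uniform samples. Now take $M=N$ and $s=d=N^3$. By Theorems 1 and 2, a deterministic protocol needs $\Theta(\log N/\log\log N)$ rounds to come within a polylogarithmic factor of this cost.

**Application to set systems:** Represent each element of a system of $d$ sets by its incidence vector in $\{0,1\}^d$. A weighted $\eta$-approximation is a weighted subset with $\|\bar p-\hat p\|_\infty\le\eta$.

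**Corollary 1.** *Let $N=\lfloor1/(4\eta^2)\rfloor\ge C$, $r\le\log_2N$ and $d\ge CrN^2\log(MN)$. Allow inputs of up to $n\ge MN$ elements. The deterministic $r$-round cost of computing a weighted $\eta$-approximation is*

$$d\,\big(M+N+\min(M,N)\max(M,N)^{1/r}\big)$$

*bits, up to factors polynomial in $\log(ndN)$.*

*Proof.* For $s=d$, all inputs in Section 5 consist of sign vectors. After mapping signs to bits, an $\eta$-approximation gives squared error at most $4\eta^2d\le d/N$ for the original vectors. This proves the lower bound.

For the upper bound put $\gamma=2+\ln d$, so that $\|\cdot\|_\gamma$ and $\|\cdot\|_\infty$ agree up to a constant factor. For every vector $v$ and every mean-zero random vector $Y$, we have [DGVW10]

$$\mathbb E\|v+Y\|_\gamma^2\le\|v\|_\gamma^2+(\gamma-1)\,\mathbb E\|Y\|_\gamma^2 .$$

Run both algorithms in this norm, with a parameter $N'$ in place of $N$. Then (2) holds with $v_i$ replaced by $O(\gamma)$.

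Redefine $V(x)$ as $\gamma-1$ times the expected sum of the squared increments of $y$ along a random path from $x$ to a leaf. The displayed inequality again gives $\Phi_t\le\Phi_{t-1}$. By (2) and Jensen's inequality, each of the $r$ increments of a token has expected squared norm $O(\gamma/k)$. This includes the first increment when $M>N'$, where $k=1$ and all norms are bounded.

The squared error is thus $O(r\gamma^2/N')$, and it suffices to take $N'=O(r\gamma^2/\eta^2)$. Rounding $V$ to precision $1/(rN')$ adds only $O(1/N')$ to the final potential. ∎

## 7 Conclusion

We determined the deterministic communication cost of vector summarization in high dimension, up to logarithmic factors, for every number of machines, number of rounds and sparsity. Interaction helps only when a dense vector is cheaper to send than a coreset. In that range, the main term of the cost interpolates geometrically between $MNs$ and $md'$ as rounds are added.

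Three questions remain. The lower bound uses non-negative weights, and we do not know whether negative weights can help. It does not cover all dimensions below about $N^3\log(MN)$, or below about $N^2\log(MN)$ for dense vectors. Finally, a logarithmic gap separates the two bounds.
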